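# A Phase Transition for Variable Selection in Sparse Regression with Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how large the nonzero coefficients must be for exact variable selection in the model $y_i=\beta^TZ_i\beta+x_i^T\beta+\varepsilon_i$. The design is fixed, its Jacobian is bounded below on sparse vectors, the sparsity $s$ is known, and $s\log p\lesssim n\le p$. For normal errors, the worst-case threshold has two regimes, determined by a standardized curvature $\gamma$. If $\gamma$ is below one constant, the threshold has order $\sigma\sqrt{\log p/n}$, as in linear regression. If $\gamma$ is above another constant, it has order $\sigma\sqrt{(s+\log p)/n}$. Best subset selection does not show this jump and can be far from optimal: its threshold has order $\sigma\sqrt{\{\log p+s\min(\gamma^2,1)\}/n}$. The optimal selector combines an exhaustive search with least squares fits to responses perturbed by imaginary noise. Given a suitable pilot estimator, a known variance and somewhat stronger design conditions, $O(\log s)$ convex programs can replace the search. The upper bounds hold for all errors satisfying a logarithmic Sobolev inequality.

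**Key words and phrases:** Bias correction, curvature, minimax threshold, nonlinear regression, oracle property, support recovery.

## 1. Introduction and Motivation

Exact variable selection is well understood in sparse linear regression. If the sparse eigenvalues of the design are bounded below, the relevant variables can be identified once their coefficients exceed a multiple of $\sigma\sqrt{\log p/n}$. This order is in general necessary; see, e.g., Wainwright (2009). The number $s$ of relevant variables does not enter the bound.

Fan et al. (2018) introduced quadratic measurements regression, in which the mean response is quadratic in the coefficients. The first two examples below are among their applications, and the third shows the new difficulty.

**Example 1.** In quadratic compressive sensing, a sparse signal is recovered from noisy values of $\beta^TZ_i\beta+x_i^T\beta$. Cosse (2023) studied how the linear terms affect the number of measurements needed.

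**Example 2.** Locating a source from noisy squared distances to known sensors gives the same model with every $Z_i$ equal to the identity.

**Example 3.** Let $y_0=\beta_1+\alpha\|\theta\|^2+\varepsilon_0$ and $y_j=\theta_j+\varepsilon_j$ for $1\le j<s$, with unit error variance. The least squares estimator of $\beta_1$ has bias $-\alpha(s-1)$. The errors in all the other coefficients thus accumulate in a single coordinate. Here the bias can be subtracted, but for a general design it depends on the unknown parameter.

Fan et al. (2018) proved a weak oracle property for a local minimizer of an $\ell_q$-penalized sum of squares. Their conditions include partial orthogonality and nonzero coefficients bounded away from zero, and they imply $s=o(\sqrt n)$. Fan et al. (2026) treated other penalties in the purely quadratic model, under similar conditions and with $s=O(n^{1/4})$. For estimation rates in other sparse nonlinear models, see Cai, Li and Ma (2016) and Yang et al. (2015). These results do not say whether nonlinearity makes variable selection intrinsically harder.

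We answer this question for designs satisfying the Jacobian lower bound of Fan et al. (2018), imposed on sets of $2s$ variables. The answer depends on a standardized curvature $\gamma$ of the kind introduced by Bates and Watts (1980). For normal errors, known $s$ and $s\log p\lesssim n\le p$, the worst-case threshold for the smallest squared coefficient has the following order, in units of $\sigma^2/n$.

| | $\gamma\le\gamma_0$ | $\gamma\ge\gamma_1$ |
|---|---|---|
| Optimal selector | $\log p$ | $s+\log p$ |
| Best subset selection | $\gamma^2s+\log p$ | $s+\log p$ |

Here $\gamma_0$ and $\gamma_1$ are constants. When $s\gg\log p$, a bounded change in curvature therefore multiplies the required signal by a factor of order $\sqrt{s/\log p}$.

The upper bound uses imaginary noise, a device from the measurement error literature (Stefanski (1989), Novick and Stefanski (2002)). We show that the nonlinear least squares estimator is holomorphic on a region large enough for this device to work with no logarithmic loss. The closest work on bias reduction is that of Koltchinskii and Zhilova (2021). For functionals of finite smoothness in Gaussian shift models, they obtained efficient estimators in dimension up to a power of $n$ below one. They also showed that some such functionals cannot be estimated consistently in dimension of order $n$. Lin et al. (2024) and Chang and Kuchibhotla (2026) gave corrections for identically distributed observations, which a fixed design does not supply.

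Our lower bound cannot choose an arbitrary smooth functional, because the regression function must be quadratic and its Jacobian must be bounded below everywhere. Instead, we plant the nuisance parameter in the design in such a way that the errors remain exactly normal and independent of the design.

Section 2 gives the model and conditions, and Section 3 gives the thresholds. Section 4 treats the oracle property, Section 5 gives an algorithm, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. The Quadratic Measurements Model

We observe
$$y_i=\beta^{*T}Z_i\beta^*+x_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where the vectors $x_i\in\mathbb R^p$ and the symmetric matrices $Z_i$ are known. Let $X=(x_1,\dots,x_n)^T$ and
$$Q(u,v)=(u^TZ_iv)_{i\le n},\qquad F(\beta)=X\beta+Q(\beta,\beta),\qquad \mathcal A(w)v=Xv+Q(w,v).$$
The Jacobian of $F$ at $\beta$ is $\mathcal A(2\beta)$, and
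$$F(\beta)-F(\beta')=\mathcal A(\beta+\beta')(\beta-\beta').\tag{2.2}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb R^\Gamma,\mathbb C^\Gamma$ for the vectors supported on $\Gamma$. A subscript $\Gamma$ selects coordinates or columns. The transpose $T$ never includes complex conjugation. The support $S$ of $\beta^*$ has known size $s$.

**Condition 1** (Jacobian Lower Bound). There is $c_1>0$ such that $\|\mathcal A(w)v\|^2\ge c_1n\|v\|^2$ whenever $w,v\in\mathbb R^\Gamma$ and $|\Gamma|\le2s$.

This is Condition 1(a) of Fan et al. (2018), taken at the order $2s$ used in their identifiability result.

**Condition 2** (Errors). The $\varepsilon_i$ are independent and identically distributed with mean zero and variance $\sigma^2>0$. The law of $\varepsilon_1/\sigma$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\le2L\,\mathbb E(h')^2$ for all smooth $h$.

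Normal, uniform and strongly log-concave errors are covered, and symmetry is not required. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$.

**Condition 3** (Dimensions). We have $p\ge2$ and $C_0s\log p\le n\le p$, where $C_0=C_0(L)$ is sufficiently large.

**Definition 1.** Let $K$ be the least number such that $\|Q(u,v)\|\le K\sqrt n\|u\|\|v\|$ whenever $u,v\in\mathbb R^\Gamma$ and $|\Gamma|\le2s$. The *standardized curvature* of the design is
$$\frac{\sigma K}{c_1}\sqrt{\frac sn}.$$
The class $\mathcal D(\gamma)$ consists of the designs that satisfy Condition 1 and have standardized curvature at most $\gamma$.

For such a design, the relative curvatures of Bates and Watts (1980) in the true submodel are at most $2\gamma$. In Example 2 with $\sum_ix_i=0$, we have $K=1$, and $c_1$ can be taken to be the least $2s$-sparse eigenvalue of $X^TX/n$.

We measure signal strength through the parameter spaces
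$$\Theta(b)=\Big\{\beta:\ \|\beta\|_0=s,\ \min_{j:\beta_j\ne0}|\beta_j|\ge\frac{b\,\sigma}{\sqrt{c_1n}}\Big\}.$$

## 3. Selection Thresholds

### 3.1. Least squares with imaginary noise

Draw $g\sim N(0,I_n)$ independently of the data. For an index set $\Gamma$ and $\tau\ge0$, consider the normal equations
$$\mathcal A(2\beta)_\Gamma^T\{y+\mathrm i\tau g-F(\beta)\}=0,\qquad\beta\in\mathbb C^\Gamma.\tag{3.1}$$
Start from the real least squares fit on $\Gamma$ at $\tau=0$, and follow the root $\beta(\tau)$ as $\tau$ increases. Let $\hat\tau$ be the first zero of
$$\psi(\tau)=\operatorname{Re}\sum_{i=1}^n\{y_i+\mathrm i\tau g_i-F_i(\beta(\tau))\}^2.$$
The *corrected fit* is $\check\beta^\Gamma=\operatorname{Re}\beta(\hat\tau)$. If the construction fails, we use the real least squares fit. Choosing the noise level to make a corrected criterion vanish is an idea from adjusted least squares (Kukush, Markovsky and Van Huffel (2004)).

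Let $\hat S_{\rm LS}$ be the best subset, that is, a set $T$ of size $s$ minimizing $\min_{\beta\in\mathbb R^T}\|y-F(\beta)\|$. Form the list
$$\mathcal C=\{T:\ |T|=s,\ |T\setminus\hat S_{\rm LS}|\le s/\log p\}.$$
Say that $T$ *beats* $T'$ if $\check\beta^{T\cup T'}$ has a larger norm on $T\setminus T'$ than on $T'\setminus T$. Let $\hat S$ be the member of $\mathcal C$ that beats all the others, or $\hat S_{\rm LS}$ if there is none. This selector does not use $\sigma$, $c_1$ or $K$.

### 3.2. Minimax signal strength

A selector is any measurable, possibly randomized, function of the design and the responses.

**Theorem 1** (Phase Transition). *There are constants $0<\gamma_0<\gamma_1$, depending only on $L$, such that the following hold under Conditions 2 and 3.*

*(a) If $b^2\ge C\log p$, then $\mathbb P(\hat S\ne S)\le C/p$ for every design in $\mathcal D(\gamma_0)$ and every $\beta^*\in\Theta(b)$.*

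*(b) If $b^2\ge C(s+\log p)$, then $\mathbb P(\hat S_{\rm LS}\ne S)\le C/p$ for every design satisfying Condition 1 and every $\beta^*\in\Theta(b)$.*

*(c) Let the errors be normal. Suppose either that $\gamma\ge0$ and $b^2\le c\log p$, or that $\gamma\ge\gamma_1$ and $b^2\le c(s+\log p)$. Then every selector fails with probability at least $1/4$ for some design in $\mathcal D(\gamma)$ and some $\beta^*\in\Theta(b)$.*

Part (b) places no upper bound on the Jacobian or the curvature. The term $s$ in part (c) is not a cost of searching among variables. It persists when $S$ is known to be one of two sets that differ by a single exchange.

**Theorem 2** (Best Subset Selection). *Assume Conditions 2 and 3, and let $b_\gamma^2=\log p+s\min(\gamma^2,1)$. If $b\ge Cb_\gamma$, then $\mathbb P(\hat S_{\rm LS}\ne S)\le C/p$ for every design in $\mathcal D(\gamma)$ and every $\beta^*\in\Theta(b)$. If the errors are normal and $b\le cb_\gamma$, then this probability is at least $1/4$ for some such design and parameter.*

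The next result uses the Jacobian upper bound in Condition 1(b) of Fan et al. (2018), again at order $2s$.

**Corollary 1.** *Assume Conditions 1–3 and $\beta^*\in\Theta(b)$. Suppose that, for some $R\ge\|\beta^*\|$, we have $\|\mathcal A(w)v\|^2\le c_2n\|v\|^2$ whenever $w,v\in\mathbb R^\Gamma$, $|\Gamma|\le2s$ and $\|w\|\le R$. If $b^2\ge C(\log p+c_2/c_1)$, then $\mathbb P(\hat S\ne S)\le C/p$.*

For bounded $c_2/c_1$, selection is thus possible at the linear rate, with $s$ as large as a multiple of $n/\log p$ and without partial orthogonality. Our condition on the errors is stronger than the exponential moment assumed by Fan et al. (2018).

## 4. Oracle Property

Theorem 1(a) rests on a linear expansion of the corrected fit. For $\Gamma\supseteq S$ and $a\in\mathbb R^\Gamma$, put
$$J=\mathcal A(2\beta^*)_\Gamma,\qquad \ell_a=J(J^TJ)^{-1}a,\qquad\kappa=\gamma/\sqrt s.$$
For normal errors, $\sigma^2\|\ell_a\|^2$ is the Cramér–Rao bound for $a^T\beta$ in the submodel $\Gamma$.

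**Theorem 3** (Linear Expansion). *Assume Condition 2, and let the design belong to $\mathcal D(\gamma)$. Fix $\Gamma\supseteq S$ with $m=|\Gamma|\le2s$, and fix $a\in\mathbb R^\Gamma$. Let $t\ge1$ satisfy $C(m+t+\log n)\le\min(n,\kappa^{-2})$. Then, with probability at least $1-Ce^{-t}$,*
$$\big|a^T(\check\beta^\Gamma-\beta^*)-\ell_a^T\varepsilon\big|\le C\sigma\|\ell_a\|\,\kappa\sqrt{t(m+t)},\qquad|\hat\tau/\sigma-1|\le C\sqrt{t/n}.$$

For fixed $t$, the remainder is $O(\gamma)$ standard errors. For ordinary least squares it can be of order $\gamma\sqrt s$ standard errors, as the example in the proof of Theorem 2 shows.

**Corollary 2** (Oracle Property). *In the setting of Theorem 1(a), let $n\to\infty$ and $\gamma^2(1+s^{-1}\log n)\to0$, where $\gamma$ is the standardized curvature. Let $0\ne a\in\mathbb R^S$, and define $\ell_a$ with $\Gamma=S$. If the errors are normal, or if $\|\ell_a\|_\infty/\|\ell_a\|\to0$, then*
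$$\mathbb P(\hat S=S)\to1,\qquad\frac{a^T(\check\beta^{\hat S}-\beta^*)}{\sigma\|\ell_a\|}\xrightarrow{d}N(0,1).$$

## 5. Optimization Algorithm

The search in Section 3.1 can be avoided when a pilot estimator is available. We adapt the multi-stage convex relaxation of Zhang (2013) to the complex equations (3.1). Suppose that $\sigma$ is known, and put
$$\Phi(\beta)=\mathcal A(2\beta)^T\{F(\beta)-y-\mathrm i\sigma g\}.$$

**Algorithm 1**

Step 0. Take $\lambda,\vartheta>0$ and a real $s$-sparse pilot $\beta^0$. Set $J_0=\mathcal A(2\beta^0)$ and $k=0$.

Step 1. Let $T_k=\{j:|\beta^k_j|>\vartheta\}$. If $k=\lceil\log_2s\rceil$, output $T_k$.

Step 2. Minimize over $x\in\mathbb C^p$ the convex function
$$\tfrac12\|J_0(x-\beta^k)\|^2+\operatorname{Re}\{\bar x^T\Phi(\beta^k)\}+\lambda\|x_{T_k^c}\|_1.$$
Keep the $s$ entries of largest modulus to obtain $\beta^{k+1}$. Increase $k$ by one and return to Step 1.

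**Theorem 4.** *Assume Conditions 2 and 3, and let the design belong to $\mathcal D(\gamma)$ with $4s$ in place of $2s$ in Condition 1 and Definition 1. Suppose that $\|\mathcal A(2\beta^*)v\|\le\Lambda\sqrt{c_1n}\|v\|$ for all $s$-sparse $v$, and fix $A>0$. There are positive constants $C',C'',c'$, depending only on $(L,\Lambda,A)$, with the following property. Let*
$$\lambda=C'\sigma\sqrt{c_1n\log p},\qquad\vartheta=C''\sigma\sqrt{\log p/(c_1n)}.$$
*If $\gamma^2\log p\le c'$ and $\beta^*\in\Theta(3C''\sqrt{\log p})$, then, with probability at least $1-C/p$, Algorithm 1 outputs $S$ for every pilot satisfying $\|\beta^0-\beta^*\|\le A\sigma\sqrt{s\log p/(c_1n)}$.*

The pilot may be computed from the same data.

## 6. Discussion

The thresholds above are worst-case statements over classes of designs, and a particular design with large curvature may be easy. We do not know whether the transition in $[\gamma_0,\gamma_1]$ occurs at a single point. Theorem 4 takes the pilot as given, and we do not claim that one can always be computed efficiently.

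The purely quadratic model violates Condition 1 at $w=0$ and is not covered. Fan et al. (2018) asked whether their $\ell_q$-penalized estimator is asymptotically normal. Corollary 2 gives asymptotic normality in their model for a different estimator, so it does not settle that question.

## Appendix: Technical Lemmas and Proofs

Rescale $y$ and $\beta$ so that $\sigma=1$ and $c_1n=1$. On sets of at most $2s$ coordinates we then have
$$\|\mathcal A(w)v\|\ge\|v\|,\qquad\|Q(u,v)\|\le\kappa\|u\|\|v\|,$$
and the nonzero coefficients have modulus at least $b$. We may take $\kappa>0$, since the case $\kappa=0$ follows by letting $\kappa\downarrow0$. Under Condition 3, $p$ is as large as we wish.

By tensorization and Herbst's argument (Ledoux (2001, Chapter 5)), every real 1-Lipschitz function $h$ of $(\varepsilon,g)$ satisfies
$$\mathbb P(|h-\mathbb Eh|>x)\le2e^{-x^2/(2L)}.\tag{A.1}$$

### A.1. Least squares at arbitrary curvature

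**Lemma 1.** *Let $|\Gamma|=m$. For any design, with probability at least $1-2e^{-t}$,*
$$|\varepsilon^T\mathcal A(w)v|\le C\sqrt{m+t}\,\|\mathcal A(w)v\|\qquad\text{for all }w,v\in\mathbb R^\Gamma.$$

*Proof.* Let $\mathcal U$ be the set of unit vectors of the form $\mathcal A(w)v$. Membership of a given $x$ in the half-space $\{x:x^T\mathcal A(w)v>0\}$ is decided by one quadratic inequality in $2m$ parameters. These half-spaces therefore have VC dimension at most $Cm$ (Goldberg and Jerrum (1995)).

By Haussler (1995), under any probability measure and for $\eta\le1$, at most $(C/\eta)^{Cm}$ of them have pairwise symmetric differences of measure at least $\eta$. Under the standard normal measure, the half-spaces with unit normals $u,u'$ differ on a set of measure $\angle(u,u')/\pi\ge\|u-u'\|/\pi$. The same packing bound therefore holds for $\mathcal U$ in the Euclidean norm. Dudley's entropy bound gives $\mathbb E\sup_{u\in\mathcal U}|\varepsilon^Tu|\le C\sqrt m$, and (A.1) completes the proof. ∎

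Suppose that $\Gamma\supseteq S$, $m\le2s$, and $\beta\in\mathbb R^\Gamma$ satisfies $\|y-F(\beta)\|\le\|\varepsilon\|$. Then $\Delta=F(\beta)-F(\beta^*)$ satisfies $\|\Delta\|^2\le2\varepsilon^T\Delta$. On the event of Lemma 1, (2.2) gives
$$\|\beta-\beta^*\|\le\|\Delta\|\le C\sqrt{m+t}.\tag{A.2}$$

**Lemma 2.** *With probability at least $1-C/p$, the number $k=|S\setminus\hat S_{\rm LS}|$ satisfies $kb^2\le C(s+k\log p)$.*

*Proof.* For each $1\le k\le s$, there are at most $p^k$ sets $\Gamma\supseteq S$ of size $s+k$. Apply (A.2) to all of them with $t=2k\log p$. A fit that omits $k$ true variables is at distance at least $b\sqrt k$ from $\beta^*$. ∎

**Proof of Theorem 1(b).** If $k\ge1$, Lemma 2 gives $b^2\le C(s+\log p)$. ∎

### A.2. The complex normal equations

Fix $\Gamma\supseteq S$ with $m=|\Gamma|\le2s$. Since $J^TJ\succeq I$, the coordinates $\delta=(J^TJ)^{1/2}(\beta-\beta^*)$ give
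$$G(\delta):=F(\beta)-F(\beta^*)=U\delta+B(\delta,\delta),\qquad U^TU=I_m.$$
Here $B(u,v)=(u^TB_iv)_{i\le n}$ with real symmetric $B_i$, and $\|B(u,v)\|\le\kappa\|u\|\|v\|$ for real $u,v$. For complex $u,v$ the bound holds with $2\kappa$.

Let $D(\delta)=U+2B(\delta,\cdot)$. For a noise vector $z\in\mathbb C^n$, the normal equations and their derivative in $\delta$ are
$$\Psi(\delta,z):=D(\delta)^T\{G(\delta)-z\}=0,\qquad H=D^TD+2\sum_i(G_i-z_i)B_i.$$
Define the seminorm
$$\nu(z)=\|U^Tz\|+\kappa^{-1}\Big\|\sum_iz_iB_i\Big\|\le3\|z\|.$$
If $\kappa\|\delta\|\le1$, then
$$\|H-I\|\le C\kappa\{\|\delta\|+\nu(z)\},\qquad\|(D-U)^Tv\|\le2\kappa\|\delta\|\nu(v).\tag{A.3}$$

Put $r=c_0/\kappa$ and $\Omega=\{z:\nu(z)<r\}$. The absolute constant $c_0$ is chosen so small that $\|H-I\|\le1/3$ whenever $\|\delta\|\le2r$ and $z\in\Omega$. Since $\|\Psi(0,z)\|\le\nu(z)$, the map $\delta\mapsto\delta-\Psi(\delta,z)$ is then a contraction of the complex ball of radius $2r$. Hence this ball contains a unique root $\delta(z)$, and $\|\delta(z)\|\le2\nu(z)$. The root is real for real $z$. By the implicit function theorem it is holomorphic on $\Omega$, with derivative $H^{-1}D^T$.

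For a real unit vector $a$, define
$$\varphi_1(z)=\kappa^{-1}a^T\{\delta(z)-U^Tz\},\qquad\varphi_2(z)=z^Tz-\{z-G(\delta(z))\}^T\{z-G(\delta(z))\}.$$
Below, $\varphi$ denotes either function and $\partial_i=\partial/\partial z_i$.

**Lemma 3.** *(a) We have $\varphi(0)=0$ and $|v^T\nabla\varphi(z)|\le C\nu(z)\nu(v)$ on $\Omega$. In particular, $|\varphi(z)|\le C\nu(z)^2$.*

*(b) There are functions $0\le\omega_i\le C$ on $\Omega$ such that $\sum_i\omega_i^2\le Cm$ and $|\partial_i^2\varphi|\le C\omega_i^2$. If $\nu(z)\le r/2$ and $|x|\le r/12$, then $\omega_i(z)\le C\omega_i(z+xe_i)$ and*
$$|\partial_i\varphi(z+xe_i)-\partial_i\varphi(z)-x\,\partial_i^2\varphi(z)|\le C\kappa|x|^2\omega_i(z)^2.$$

*Proof.* Using the normal equations for $\varphi_2$, we have
$$v^T\nabla\varphi_1=\kappa^{-1}a^T\{(H^{-1}-I)D^Tv+(D-U)^Tv\},\qquad v^T\nabla\varphi_2=2v^TG(\delta).$$
Part (a) follows from (A.3), the definition of $\nu$, and $\|\delta\|\le2\nu(z)$.

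For (b), let $d_i^T$ be the $i$th row of $D(\delta(z))$, and put
$$h=H^{-1}a,\qquad\omega_i=\|d_i\|+\kappa^{-1}\|B_ih\|.$$
The matrices $D$ and $\kappa^{-1}B(h,\cdot)$ have $m$ columns and bounded operator norm. Hence $\omega_i\le C$ and $\sum_i\omega_i^2\le Cm$.

Differentiation gives
$$\partial_i\delta=H^{-1}d_i,\qquad\partial_id_i=2B_i\partial_i\delta,\qquad\|\partial_iH+2B_i\|\le C\kappa\|d_i\|.$$
Since $\partial_ih=-H^{-1}(\partial_iH)h$, it follows that $\|\partial_ih\|\le C\kappa\omega_i$. Therefore both
$$\partial_i^2\varphi_1=\kappa^{-1}\{(\partial_ih)^Td_i+2(B_ih)^T\partial_i\delta\}\quad\text{and}\quad\partial_i^2\varphi_2=2d_i^TH^{-1}d_i$$
are bounded by $C\omega_i^2$.

As $\|B_i\|\le\kappa$, the same estimates show that $\omega_i$ changes at rate at most $C\kappa\omega_i$ when $z_i$ varies. The disc $\{z+xe_i:|x|<r/6\}$ lies in $\Omega$. By Grönwall's inequality, $\omega_i$ varies by a bounded factor on it. Cauchy's estimate then gives $|\partial_i^3\varphi|\le C\kappa\omega_i(z)^2$ on the disc of half the radius, and Taylor's formula completes the proof. ∎

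**Lemma 4.** *For all $t\ge1$,*
$$\mathbb P\{\nu(\varepsilon)+\nu(g)>C\sqrt{m+t}\}\le e^{-t}.\tag{A.4}$$
*If $\kappa^{-2}\ge C(m+t)$, the following also holds with probability at least $1-3e^{-t}$. Every $\beta\in\mathbb R^\Gamma$ with $\|y-F(\beta)\|\le\|\varepsilon\|$ has $\|\delta\|\le2r$, the real least squares fit on $\Gamma$ is $\delta(\varepsilon)$, and*
$$\|\delta(\varepsilon)-U^T\varepsilon\|\le C\kappa(m+t).\tag{A.5}$$

*Proof.* We have $\mathbb E\|U^T\varepsilon\|^2=m$. Also, $\|\sum_i\varepsilon_iB_i\|$ is at most twice the maximum of $|\varepsilon^TB(u,u)|$ over a $1/4$-net of the sphere, of size at most $9^m$. The same holds for $g$, so (A.1) gives (A.4).

For $\beta$ as in the statement, (A.2) yields
$$\|\delta\|=\|J(\beta-\beta^*)\|\le\|\Delta\|+\kappa\|\beta-\beta^*\|^2\le C\sqrt{m+t}\le2r.$$
The least squares fit exists by (2.2) and Condition 1. It solves the normal equations, so it equals $\delta(\varepsilon)$. Finally, (A.5) follows from Lemma 3(a), applied to every unit vector $a$. ∎

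The next lemma shows that imaginary noise reduces $\varphi$ from order $m$ to order $\sqrt m$.

**Lemma 5.** *Let $\zeta=\varepsilon+\mathrm ig$ and $t\ge1$. If $\kappa^{-2}\ge C(m+t+\log n)$, then with probability at least $1-Ce^{-t}$ we have $\zeta\in\Omega$ and $|\varphi(\zeta)|\le C\sqrt{t(m+t)}$.*

*Proof.* We first bound the mean. Let
$$\mathcal E=\{\nu(\zeta)\le r/4,\ \max_i|\zeta_i|\le r/12\}.$$
By (A.1) and (A.4), $\mathbb P(\mathcal E^c)\le Cne^{-cr^2}$. Let $\zeta^{(i)}$ be $\zeta$ with its $i$th entry set to zero. The event $\mathcal E_i=\{\nu(\zeta^{(i)})\le r/2\}$ contains $\mathcal E$ and is independent of $\zeta_i$.

For $u\in[0,1]$, put
$$Y_i=1_{\mathcal E_i}\{\zeta_i\,\partial_i\varphi(u\zeta^{(i)})+u\zeta_i^2\,\partial_i^2\varphi(u\zeta^{(i)})\}.$$
Since $\mathbb E\zeta_i=\mathbb E\zeta_i^2=0$, we have $\mathbb EY_i=0$. Lemma 3 gives $\mathbb E|Y_i|^2\le Cr^2$, and so $|\mathbb E(Y_i1_{\mathcal E})|\le Cr\,\mathbb P(\mathcal E^c)^{1/2}$.

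On $\mathcal E$, Lemma 3(b) gives
$$|\zeta_i\partial_i\varphi(u\zeta)-Y_i|\le C\kappa|\zeta_i|^3\omega_i(u\zeta^{(i)})^2.$$
By independence and the comparison of weights in Lemma 3(b),
$$\mathbb E\{1_{\mathcal E_i}|\zeta_i|^3\omega_i(u\zeta^{(i)})^2\}\le C\,\mathbb E\{1_{\mathcal E}\,\omega_i(u\zeta)^2\}+C\,\mathbb P(\mathcal E^c).$$
Now use $\varphi(\zeta)=\int_0^1\sum_i\zeta_i\partial_i\varphi(u\zeta)\,du$ and $\sum_i\omega_i^2\le Cm$ to obtain
$$|\mathbb E\{\varphi(\zeta)1_{\mathcal E}\}|\le C\kappa m+Cnr\,\mathbb P(\mathcal E^c)^{1/2}\le C\sqrt m.$$

We next bound the fluctuation. Choose $R=C\sqrt{m+t}$ so that $\mathbb P\{\nu(\zeta)>R\}\le e^{-m-t}$. The assumption on $\kappa$ ensures that $R\le r/4$ and $\mathbb P(\mathcal E^c)\le e^{-m-t}$. On the convex set $\{\nu\le R\}$, the function $\varphi$ is $CR$-Lipschitz and bounded by $CR^2$. Extend its real and imaginary parts to obtain a function $\tilde\varphi$ on $\mathbb C^n$ with the same properties.

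The variables $\tilde\varphi(\zeta)$ and $\varphi(\zeta)1_{\mathcal E}$ agree outside an event of probability at most $2e^{-m-t}$. Both have second moment at most $C(m+t)^2$. Their means therefore differ by at most $C$, so $|\mathbb E\tilde\varphi(\zeta)|\le C\sqrt m$. Applying (A.1) to $\tilde\varphi$ proves the lemma. ∎

**Proof of Theorem 3.** Work on the events of Lemmas 4 and 5. By Bernstein's inequality, we may also assume that $\|\varepsilon\|^2$ and $\|g\|^2$ are within $C\sqrt{nt}$ of $n$.

For $0\le\tau\le2$, the point $z_\tau=\varepsilon+\mathrm i\tau g$ lies in $\Omega$, and the root followed in Section 3.1 is $\delta(z_\tau)$. By Lemma 3(a), $\varphi(z_\tau)$ and its derivative in $\tau$ are bounded by $C(m+t)$. Moreover,
$$\psi(\tau)=\|\varepsilon\|^2-\tau^2\|g\|^2-\operatorname{Re}\varphi_2(z_\tau).$$
Since $n\ge C(m+t)$, we have $\psi>0$ on $[0,1/2]$, $\psi'\le-n/2$ on $[1/2,2]$, and $\psi(2)<0$. Lemma 5 gives $|\psi(1)|\le C\sqrt{nt}$. Hence $|\hat\tau-1|\le C\sqrt{t/n}$.

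As $\operatorname{Re}U^Tz_\tau=U^T\varepsilon$, it follows that
$$|a^T\{\operatorname{Re}\delta(z_{\hat\tau})-U^T\varepsilon\}|\le\kappa|\varphi_1(\zeta)|+C\kappa(m+t)\sqrt{t/n}\le C\kappa\sqrt{t(m+t)}$$
for the unit vector $a$ that defines $\varphi_1$. For the vector $a$ of the theorem, apply this to the unit vector $(J^TJ)^{-1/2}a/\|\ell_a\|$. ∎

### A.3. Upper bounds for selection

**Proof of Theorem 1(a).** When $b^2\ge C\log p$, Lemma 2 gives $|S\setminus\hat S_{\rm LS}|\le s/\log p$ with probability at least $1-C/p$. If $s<\log p$, then $\mathcal C=\{S\}$ and we are done. Otherwise $\log n\le s$, the list contains $S$, and each other $T\in\mathcal C$ has $1\le k:=|T\setminus S|\le2s/\log p$.

For each $k$ in this range, there are at most $p^{2k}$ sets $T$ of size $s$ with $|T\setminus S|=k$. For each $T$, take a $1/2$-net of the unit sphere of $\mathbb R^{S\triangle T}$, of size at most $5^{2k}\le p^k$. Apply Theorem 3 to each net point, with $\Gamma=S\cup T$ and $t=4k\log p\le8s$. Its hypothesis holds if $\gamma_0$ is small and $C_0$ is large.

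Here $\|\ell_a\|\le1$ and $\kappa\sqrt{m+t}\le1$. The remainder is thus at most $C\sqrt t$, and by (A.1) so is the linear term, except with probability $Ce^{-t}$. A union bound shows that, with probability at least $1-C/p$,
$$\|(\check\beta^{S\cup T}-\beta^*)_{S\triangle T}\|\le C\sqrt{k\log p}<b\sqrt k/2$$
for all these $T$. The vector $\beta^*$ vanishes on $T\setminus S$ and has norm at least $b\sqrt k$ on $S\setminus T$. Hence $S$ beats every other member of $\mathcal C$. ∎

**Proof of the upper bound in Theorem 2.** By Theorem 1(b), we may assume that $\gamma\le\gamma_0$ and $s\ge\log p$. By Lemma 2, we need only exclude sets $T$ with $1\le k=|T\setminus S|\le s/\log p$.

Apply Lemma 4 with $\Gamma=S\cup T$ and $t=4k\log p$, and write $\hat\delta=\delta(\varepsilon)$. On the real ball of radius $2r$, the excess of the residual sum of squares over its minimum lies between $\frac23\|\delta-\hat\delta\|^2$ and $\frac43\|\delta-\hat\delta\|^2$.

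The two submodels are affine subspaces $V_S$ and $V_T$ of codimension $k$, with $0\in V_S$ and $\operatorname{dist}(0,V_T)\ge b\sqrt k$. If $T=\hat S_{\rm LS}$, then its fit lies in the ball, as does the projection of $\hat\delta$ onto $V_S$. Therefore
$$\operatorname{dist}(\hat\delta,V_T)\le\sqrt2\operatorname{dist}(\hat\delta,V_S).$$
By (A.1) and (A.5), the projection of $\hat\delta$ onto the normal space of either subspace has norm at most $C(\sqrt{k\log p}+\gamma\sqrt s)$, except with probability $Ce^{-t}$. This forces $b\le C(\sqrt{\log p}+\gamma\sqrt s)$, which is excluded by hypothesis. A union bound over $T$ finishes the proof. ∎

**Proof of the corollaries.** In Corollary 1, the identity $2Q(w,v)=\mathcal A(w)v-\mathcal A(-w)v$ gives $K\le\sqrt{c_2}/R$ in the original units. Since $R\ge b\sigma\sqrt{s/(c_1n)}$, the standardized curvature is at most $\sqrt{c_2/c_1}/b\le\gamma_0$, and Theorem 1(a) applies.

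For Corollary 2, combine Theorem 1(a) with Theorem 3, taking $\Gamma=S$ and letting $t\to\infty$ slowly. The Lindeberg theorem applies to $\ell_a^T\varepsilon$ when the errors are not normal. ∎

### A.4. Lower bounds

We use two restricted isometry results.

1. If $n'\ge Cs\log p$, there is an $n'\times p$ matrix whose submatrices with at most $2s$ columns have all singular values in $[1,2]$ (Baraniuk et al. (2008)).

2. Let $W_1,\dots,W_N$ be $m\times m$ matrices with independent standard normal entries, where $N=A_0m$ and $A_0$ is a large absolute integer. With probability at least $1-Ce^{-cm}$, every matrix $M$ of rank at most two satisfies
$$\frac1N\sum_{i\le N}\langle W_i,M\rangle^2\le4\|M\|_F^2,\qquad\frac1N\sum_{m<i\le N}\langle W_i,M\rangle^2\ge\frac12\|M\|_F^2\tag{A.6}$$
(Candès and Plan (2011, Theorem 2.3)).

**The term $\log p$.** Take a linear design as in the first result. Fix $s-1$ coefficients equal to $b$, and place one more at any of the other $p-s+1$ positions. The pairwise Kullback–Leibler divergences are at most $4b^2$. Fano's inequality then proves the first case of Theorem 1(c), as in Wainwright (2009).

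For the remaining lower bounds we may assume that $s\ge\log p$, so that $s$ is large.

**A family of designs.** Put $m=s-1$ and $N=A_0m$. Write the first $s+1$ coefficients as $(\beta_1,\beta_2,\theta)$ with $\theta\in\mathbb R^m$, and let $\bar\theta=(\theta,0)\in\mathbb R^N$. The first $N+2$ responses have means
$$\bar\theta+\alpha V(\theta,\theta),\qquad\beta_1+\alpha\theta^TM_1\theta,\qquad\beta_2+\alpha\theta^TM_2\theta.\tag{A.7}$$
Here $M_1,M_2$ are symmetric with norm at most one, and $V$ is a symmetric bilinear map satisfying
$$\|V(w,v)\|\le3\|w\|\|v\|,\qquad\|(V_i(w,v))_{i>m}\|\ge\tfrac14\|w\|\|v\|.\tag{A.8}$$
The other coefficients are measured linearly in the remaining rows, using the first restricted isometry result. Their true values will be zero.

To verify Condition 1, let $e$ be the norm of the first $N+2$ entries of $\mathcal A(w)v$. The three groups of rows give, in turn,
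$$\alpha\|w_\theta\|\|v_\theta\|\le4e,\qquad\|v_\theta\|\le13e,\qquad|v_1|,|v_2|\le5e.$$
The first bound comes from rows $m+1,\dots,N$, the second from rows $1,\dots,m$, and the third from the last two rows. Thus $\|v\|\le15\|\mathcal A(w)v\|$ for every $w\in\mathbb R^p$ and every $2s$-sparse $v$. Also $\|Q(w,v)\|\le4\alpha\|w\|\|v\|$. With $\beta/15$ as the parameter, the design therefore belongs to $\mathcal D(900\alpha\sqrt s)$.

We can make the nuisance coefficients as large as we like. For a fixed vector $\mu$ supported on the $\theta$-coordinates, $F(\beta-\mu)-F(-\mu)$ is again of the form (2.1). It has the same $Q$, and $\mathcal A(w)$ is replaced by $\mathcal A(w-2\mu)$. The new design lies in the same class, and the responses change only by a known vector. We may therefore count all coordinates of $\theta$ as members of $S$ that satisfy the signal condition.

**Proof of the second case of Theorem 1(c).** Let $q>0$ be a small absolute constant, and put
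$$\rho=q\sqrt N,\qquad\alpha=q^{-3/2}N^{-1/2}.$$
Choose disjoint sets $I_1,I_2\subseteq\{1,\dots,m\}$ of size $d=\lfloor m/2\rfloor$, and let $-M_j$ be the coordinate projection onto $I_j$.

Under hypothesis $j\in\{1,2\}$, let $u$ be supported on $I_j$, with independent uniform entries $\pm d^{-1/2}$. Set
$$\theta=\rho u,\qquad\beta_j=\alpha\rho^2=\sqrt{qN},\qquad\beta_{3-j}=0.$$
All responses after the first $N$ then have mean zero under both hypotheses. We generate them as independent standard normal variables.

We generate the first $N$ responses and the design jointly. Draw $y\sim N(0,(1-q)^{-1}I_N)$ and standard normal matrices $W_i$, independently of each other and of $u$. Put
$$\xi=\sqrt q\,(y-\sqrt N\bar u),\qquad\tilde W_i=W_i+\xi_iuu^T,\qquad V_i(w,v)=\frac{w^T(\tilde W_i+\tilde W_i^T)v}{2\sqrt N}.$$

*The model holds exactly.* Let $\chi_i=u^TW_iu$. Since $\alpha\rho^2/\sqrt N=\sqrt q$, the mean in (A.7) equals
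$$\rho\bar u+\sqrt q\,(\chi+\xi)=qy+\sqrt q\,\chi.$$
The error vector is therefore $\varepsilon=(1-q)y-\sqrt q\,\chi$. Given $u$, the pairs $(\varepsilon_i,\tilde W_i)$ are independent and jointly normal, with $\mathbb E\varepsilon_i=0$ and
$$\operatorname{Var}(\varepsilon_i)=(1-q)+q=1,\qquad\operatorname{Cov}(\varepsilon_i,\tilde W_i)=\sqrt q\,uu^T-\sqrt q\,uu^T=0.$$
Hence $\varepsilon\sim N(0,I_N)$, independently of the parameter and the design.

*The design is admissible.* With probability at least $0.95$, (A.6) holds and $\|y\|\le2\sqrt N$. In that case $\|\xi\|\le3\sqrt{qN}$. The matrix $(wv^T+vw^T)/2$ has Frobenius norm between $\|w\|\|v\|/\sqrt2$ and $\|w\|\|v\|$, so (A.8) holds once $3\sqrt q\le1/4$. The design then lies in $\mathcal D(\gamma_1)$ with $\gamma_1=900q^{-3/2}$.

*The hypotheses are close.* We use the second moment method for spiked Gaussian tensors (Montanari, Reichman and Zeitouni (2015)). Fix $y$ with $\|y\|\le2\sqrt N$. Let $P_j^y$ be the conditional law of $(\tilde W_i)$ under hypothesis $j$, and let $P_0$ be the law of $(W_i)$. With $(u',\xi')$ a conditionally independent copy of $(u,\xi)$,
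$$\int\Big(\frac{dP_j^y}{dP_0}\Big)^2dP_0=\mathbb E\exp\{(\xi^T\xi')(u^Tu')^2\}\le\mathbb E\exp\{9qN(u^Tu')^2\}\le\Big(1-\frac{18qN}d\Big)^{-1/2}.$$
The last step uses that $u^Tu'$ is an average of $d$ independent signs. Since $N/d\le3A_0$, the right side is at most $1.01$ for small $q$. Each $P_j^y$ is then within $0.05$ of $P_0$ in total variation.

The law of $y$ does not depend on $j$. The two joint laws of the design and the responses are therefore within $0.15$ of each other, so any test between them has error probabilities summing to at least $0.85$.

Suppose a selector had error below $1/4$ throughout $\mathcal D(\gamma_1)\times\Theta(\sqrt{qN}/15)$. Checking whether it selects the first variable would give a test whose error probabilities sum to at most $2(0.25+0.05)=0.6$. This is a contradiction. Since $qN\ge c(s+\log p)$, the proof is complete. ∎

**Proof of the lower bound in Theorem 2.** Let $\gamma'=\min(\gamma,\gamma_2)$, where $\gamma_2$ is a small absolute constant. If $s\gamma'^2\le\log p$, the Fano bound suffices. We may therefore assume that $s\gamma'^2$ is large.

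In (A.7), take any $V$ satisfying (A.8), and set
$$\alpha=\frac{\gamma'}{900\sqrt s},\qquad M_1=I,\qquad M_2=-I.$$
The true parameter is $\theta=0$, $\beta_2=0$ and $\beta_1=b_0:=\alpha s/32$. The Jacobian of (A.7) on $S$ has orthonormal columns at this point.

Let $\hat\theta$ be the nuisance part of the least squares fit on $S$. By (A.5), with probability at least $0.9$,
$$\|\hat\theta\|\ge\|(\varepsilon_1,\dots,\varepsilon_m)\|-C\gamma'\sqrt s\ge\sqrt s/4.$$
Then $h:=\alpha\|\hat\theta\|^2\ge2b_0$. Let $\varepsilon',\varepsilon''$ be the errors in the last two rows of (A.7). Since $b_0$ is large, $|\varepsilon'|+|\varepsilon''|<b_0$ with probability at least $0.9$.

In the fit on $S$, these two rows contribute $(h+\varepsilon'')^2$ to the residual sum of squares. Keep $\hat\theta$, drop the first variable, and fit the second. The contribution becomes $(h-b_0-\varepsilon')^2$, which is strictly smaller, and all other residuals are unchanged. Hence $\hat S_{\rm LS}\ne S$ with probability at least $0.8$, although the signal strength is $b_0/15\ge cb_\gamma$. ∎

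### A.5. Proof of Theorem 4

In the bounds below, constants may also depend on $\Lambda$ and $A$. Let $\beta^\circ\in\mathbb C^S$ correspond to the root $\delta(\zeta)$ for $\Gamma=S$. For $j\notin S$, let $\beta^{[j]}$ correspond to the root for $\Gamma=S\cup\{j\}$.

Since $\kappa^{-2}\ge s\log p/c'$, Lemma 5 applies with $t=2\log p$. Together with (A.1), it gives, with probability at least $1-C/p$,
$$\|\beta^\circ-\beta^*\|_\infty+\max_{j\notin S}|\beta^{[j]}_j|\le C\sqrt{\log p}.\tag{A.9}$$
The net argument of Lemma 4 and a union bound over supports give, with the same probability,
$$|\zeta^TQ(w,v)|\le C\gamma\sqrt{\log p}\,\|w\|\|v\|\qquad(w,v\in\mathbb C^\Gamma,\ |\Gamma|\le4s).\tag{A.10}$$
The rest of the argument is deterministic.

*The score at $\beta^\circ$.* We have $\Phi(\beta^\circ)_S=0$. For $j\notin S$, put $\Sigma=J^TJ$ on $S\cup\{j\}$, and let $\bar H$ be the average of $H$ along the segment from $\beta^{[j]}$ to $\beta^\circ$. Integrating the derivative of $\Psi$ along this segment gives
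$$-\beta_j^{[j]}=\Phi_j(\beta^\circ)\,e_j^T\Sigma^{-1/2}\bar H^{-1}\Sigma^{-1/2}e_j.$$
Here $\|\bar H^{-1}-I\|\le1/2$ and $(\Sigma^{-1})_{jj}\ge\Lambda^{-2}$. Hence $|\Phi_j(\beta^\circ)|\le2\Lambda^2|\beta_j^{[j]}|$.

Write $\Delta_k=\|\beta^k-\beta^\circ\|$. By (A.9), we can choose $C'$ and then $C''$ large enough that
$$\|\Phi(\beta^\circ)\|_\infty\le\lambda/2,\qquad\Delta_0\le\lambda\sqrt s,\qquad\min_{j\in S}|\beta_j^\circ|\ge2\vartheta.$$
The last bound implies $|S\triangle T_k|\le\Delta_k^2/\vartheta^2$.

*One iteration.* Suppose that $\Delta_k\le\lambda\sqrt s$, and put
$$f=\Phi(\beta^k)-\Phi(\beta^\circ)-J_0^TJ_0(\beta^k-\beta^\circ).$$
The derivative of $\Phi$ at $\beta$ is
$$\mathcal A(2\beta)^T\mathcal A(2\beta)+2\sum_i\{F_i(\beta)-F_i(\beta^*)-\zeta_i\}Z_i.$$
On the segment from $\beta^\circ$ to $\beta^k$, both $\|\beta-\beta^0\|$ and $\|F(\beta)-F(\beta^*)\|$ are at most $C\sqrt{s\log p}$. The curvature bound and (A.10) therefore give $|v^Tf|\le\eta\Delta_k\|v\|$ for $s$-sparse $v$, where $\eta=C\gamma\sqrt{\log p}$. We take $c'$ small enough that $\eta\le1/4$. Splitting an arbitrary $v$ into blocks of size $s$ in order of decreasing modulus gives
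$$|v^Tf|\le\eta\Delta_k(\|v\|+\|v\|_1/\sqrt s).$$

Let $I=S\cup T_k$, so that $|I|\le2s$, and put $\eta'=3\eta+\lambda/\vartheta$. The smooth part of the objective in Step 2 has gradient $\Phi(\beta^\circ)+f$ at $\beta^\circ$. The objective at $\beta^\circ+v$ minus its value at $\beta^\circ$ is thus at least
$$\tfrac12\|J_0v\|^2+\tfrac\lambda4\|v_{I^c}\|_1-\eta'\Delta_k\|v\|.\tag{A.11}$$
Splitting $v_{I^c}$ into blocks in the same way, and applying Condition 1 to $I$ together with the first block, gives
$$\|v\|\le\|J_0v\|+C\|v_{I^c}\|_1/\sqrt s.$$

If (A.11) is nonpositive, then $\|v_{I^c}\|_1\le4\eta'\sqrt s\|v\|$. We can make $\eta'$ as small as needed by increasing $C''$ and decreasing $c'$. Then $\|v\|\le2\|J_0v\|$, and (A.11) gives $\|v\|\le8\eta'\Delta_k\le\Delta_k/4$.

A minimizer therefore exists, and every minimizer is within $\Delta_k/4$ of $\beta^\circ$. Keeping the $s$ largest entries at most doubles this distance, so $\Delta_{k+1}\le\Delta_k/2$. At $k=\lceil\log_2s\rceil$ we have $\Delta_k\le\lambda<\vartheta$, and hence $T_k=S$. ∎

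## References

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**, 253–263.

Bates, D. M. and Watts, D. G. (1980). Relative curvature measures of nonlinearity. *J. R. Stat. Soc. Ser. B* **42**, 1–25.

Cai, T. T., Li, X. and Ma, Z. (2016). Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Ann. Statist.* **44**, 2221–2251.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* **57**, 2342–2359.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Cosse, A. (2023). In the recovery of sparse vectors from quadratic measurements, the presence of linear terms breaks the square root bottleneck. arXiv:2310.20428.

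Fan, J., Kong, L., Wang, L. and Xiu, N. (2018). Variable selection in sparse regression with quadratic measurements. *Statist. Sinica* **28**, 1157–1178.

Fan, J., Yang, J., Zhang, X. and Wang, L. (2026). Support recovery and $\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave regularization. arXiv:2602.17466.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**, 131–148.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* **57**, 351–386.

Kukush, A., Markovsky, I. and Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. *Comput. Statist. Data Anal.* **47**, 123–147.

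Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In *Advances in Neural Information Processing Systems 28*.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* **97**, 472–481.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**, 4335–4358.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728–5741.

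Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015). Sparse nonlinear regression: Parameter estimation and asymptotic inference. arXiv:1511.04514.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–2293.
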